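\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\re}{\operatorname{Re}}
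\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\textsf{With one polyhedral cone, it is undecidable whether Ryu and
Malitsky-Tam splitting find the projection, yet the projection is the best
efficient prediction of their limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A splitting algorithm applied to a convex feasibility problem converges to some
point of the intersection. Bauschke, Singh and Wang identified this point for
the algorithms of Ryu and of Malitsky and Tam when the sets are linear
subspaces: it is the projection of the starting point.

We determine what is left of this result when a single subspace is replaced by
a polyhedral cone. First, there are fixed sets in $\RR^{12}$ for which it is
\emph{undecidable} whether a given starting point leads to the projection.
Second, the projection differs from the limit by at most the initial distance
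to the intersection, and this bound is \emph{optimal among all polynomial-time
predictions}: improving it by any constant factor implies
$\mathrm P=\mathrm{NP}$. The second result also covers Douglas-Rachford and all
graph splitting methods. By contrast, the limit of alternating projections onto
two polyhedra admits a fully polynomial-time approximation scheme.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 65K05, 68Q17; Secondary 03D35, 41A50, 47H05, 90C25.

\noindent{\bfseries Keywords:}
best approximation, Douglas-Rachford splitting, hardness of approximation,
Malitsky-Tam splitting, polyhedral cone, Ryu splitting, undecidability.
}

\section{Introduction}

In what follows,
\begin{equation}
\text{$X$ is a Euclidean space and $C_1,\ldots,C_n$ are closed convex subsets of $X$}
\end{equation}
with $Z:=C_1\cap\cdots\cap C_n\neq\varnothing$. The feasibility problem asks to
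\begin{equation}
\text{find $x\in Z$}
\end{equation}
using the individual projectors $P_{C_i}$. It can be solved by the
Douglas-Rachford algorithm \cite{LM} when $n=2$, by Ryu's algorithm \cite{Ryu}
when $n=3$, and by the Malitsky-Tam algorithm \cite{MT} or the graph splitting
methods \cite{BCN} in general. Started at $x_0$, each of them converges to some
$\bar x\in Z$, and one would like to know \emph{which} solution this is.

For linear subspaces the answer is
\begin{equation}
\label{e:BSW}
\bar x=P_Zx_0 .
\end{equation}
See \cite{BBNPW} for Douglas-Rachford splitting, and the paper by Bauschke,
Singh and Wang \cite{BSW} for Ryu and Malitsky-Tam splitting. Limit formulas
have since been found for graph splitting \cite{ABCL} and for more general
schemes \cite{DTT}, and inconsistent affine problems are treated in \cite{CLT}.
All these formulas require linear or affine data. Simple examples show that
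\eqref{e:BSW} may fail for other sets. For polyhedra one could still hope for a
test that tells when \eqref{e:BSW} holds, or for another convex program whose
solution is close to $\bar x$.

\emph{Our goal is to show that both hopes fail as soon as one of the sets is a
polyhedral cone, even if all the others remain subspaces.}
\begin{itemize}
\item For Ryu and for Malitsky-Tam splitting, with any rational relaxation
parameter, there are fixed sets of this kind in $\RR^{12}$ for which no
algorithm decides whether a starting point satisfies \eqref{e:BSW}
(Theorem~\ref{t:undec}).
\item Fej\'er monotonicity gives $\|P_Zx_0-\bar x\|\leq d_Z(x_0)$. Unless
$\mathrm P=\mathrm{NP}$, no polynomial-time algorithm of any kind locates
$\bar x$ to within $(1-\varepsilon)d_Z(x_0)$. It is also NP-hard to tell whether
\eqref{e:BSW} is almost exact or almost as wrong as it can be
(Theorem~\ref{t:hard}). This holds for all the splitting methods named above,
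with a cone whose projector merely clips coordinates.
\end{itemize}
Slow convergence alone does not explain the second result. Alternating
projections can also need exponentially many steps, but their limit can be
located to within $\varepsilon d_Z(x_0)$ in polynomial time
(Proposition~\ref{p:AP}). The hardness comes from the rotation behind the
``rippling'' seen in the experiments of \cite{BSW}.

The closest earlier work that we know concerns other algorithms. Predicting the
simplex method \cite{FS} or online gradient descent \cite{CRW} is PSPACE-hard.
General piecewise affine maps simulate Turing machines \cite{KCG}, and the
computability of fixed point iterations for general nonexpansive maps is studied
in \cite{Neumann}. Here the algorithm is prescribed, the data are finite and
convex, and the iteration is nonexpansive. The last property is the main
obstacle to Theorem~\ref{t:hard}. A nonexpansive map cannot amplify a small
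signal, and yet the answer to a hard question must move the limit by almost the
whole distance available.

Section~\ref{sec:aux} gathers tools, and Section~\ref{sec:known} recalls the
splitting methods in a common form. The two main theorems are proved in
Section~\ref{sec:main}. Alternating projections are treated in
Section~\ref{sec:AP}, and Section~\ref{sec:end} lists open questions.

Our notation follows \cite{BC}. In particular, $d_C$, $N_C$ and $C^\ominus$ are
the distance function, the normal cone operator and the polar cone of $C$.
We write $\one$ for a vector of ones and $t_+:=\max\{t,0\}$, and we regard
$\CC^m$ as a real Euclidean space.

\section{Auxiliary results}
\label{sec:aux}

\subsection{Polyhedra and flows}

The \emph{size} of rational data is the length of their binary encoding. The
letter $\Lambda$ denotes a number of the form $2^{\mathrm{poly(size)}}$, where
the polynomial does not depend on the data. It may change from line to line.

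\begin{fact}
\label{f:poly}
The following hold.
\begin{enumerate}
\item Let $Y$ be a rational subspace of $\RR^d\times\RR^{d'}$. If $(x,w)\in Y$
for some $w\geq0$, then this holds for some $w\geq 0$ with
$\|w\|\leq\Lambda\|x\|$.
\item If $A,B$ are intersecting rational polyhedra, then
$d_{A\cap B}\leq\Lambda d_B$ on $A$.
\item Rational convex quadratic programs can be solved exactly in polynomial time.
\end{enumerate}
\end{fact}
\begin{proof}
For (i), take a basic solution and use Cramer's rule. Item (ii) is Hoffman's
bound; see \cite[Chapter~10]{Schrijver}. For (iii), see \cite{KTK}.
\end{proof}

\begin{fact}
\label{f:flow}
Let $\cA$ be maximally monotone and let $\zeta_0^*\in\cA\zeta_0$. There is a
unique Lipschitz curve $\zeta$ on $\RR_+$ with $\zeta(0)=\zeta_0$ and
$-\zeta'\in\cA\zeta$ almost everywhere. It satisfies $\|\zeta'\|\leq\|\zeta_0^*\|$.
\end{fact}
\begin{proof}
See \cite[Th\'eor\`eme~3.1]{Brezis}.
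\end{proof}

We shall also need a standard property of lacunary frequencies.

\begin{lemma}
\label{l:phase}
Let $H\geq5$ and let $\omega_1,\ldots,\omega_m\in\CC$ have modulus one. Every
closed interval of length $8/H$ contains a $t$ such that
$|e^{\ii H^lt}-\omega_l|\leq4/H$ for $l=1,\ldots,m$.
\end{lemma}
\begin{proof}
The $l$th inequality holds on intervals of length $8/H^{l+1}$ that repeat with
period $2\pi/H^l$. Since $2\pi+8/H\leq8$, every interval of length $8/H^l$
contains one of them. Now choose nested intervals.
\end{proof}

\subsection{Two hard problems}

A \emph{counter machine} has states $1,\ldots,r$ and two counters
$\nu_1,\nu_2\in\NN$. It starts in state $1$ and halts in state $r>1$. In a state
$q<r$, the next state is determined by $q$ and by whether one designated counter
(depending on $q$) is zero. Then a number $\delta_i(q)\in\{-1,0,1\}$ is added to
$\nu_i$. A zero counter is never decremented.

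\begin{fact}[\bf Minsky]
\label{f:Minsky}
There is a counter machine for which the set of $\nu\in\NN$ such that the
machine halts from the counter values $(\nu,0)$ is undecidable.
\end{fact}
\begin{proof}
See \cite[Chapter~14]{Minsky}.
\end{proof}

\begin{fact}[\bf label cover]
\label{f:LC}
For every $\gamma>0$ there are a finite set $\Sigma$ and a polynomial-time
algorithm that turns a Boolean formula $\varphi$ into a bipartite graph with a
map $\pi_e\colon\Sigma\to\Sigma$ on each edge $e=(u,v)$, with the following
property. If $\varphi$ is satisfiable, then some labelling $\ell$ of the
vertices by $\Sigma$ has $\pi_e(\ell(u))=\ell(v)$ on all edges. Otherwise, every
labelling achieves this on at most a fraction $\gamma^2$ of the edges.
\end{fact}
\begin{proof}
This is the PCP theorem \cite{ALMSS} combined with parallel repetition \cite{Raz}.
\end{proof}

The following geometric form is in the spirit of \cite{BR}.

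\begin{corollary}
\label{c:Q}
Fix $\gamma>0$. From $\varphi$ one can construct in polynomial time a polytope
$Q$ with $0\in Q\subseteq[-1,1]^m$, given as a rational linear image of the
solution set of a rational system of inequalities, such that:
\begin{enumerate}
\item if $\varphi$ is satisfiable, then $Q\cap\{-1,1\}^m\neq\varnothing$;
\item otherwise, $\|q\|_1\leq\gamma m$ for every $q\in Q$.
\end{enumerate}
\end{corollary}
\begin{proof}
Consider all families of nonnegative measures $\mu_u$ on $\Sigma$ of mass at
most one, indexed by the vertices, such that $\pi_e$ pushes $\mu_u$ forward to
$\mu_v$ for every edge $e=(u,v)$. Let $Q$ consist of the vectors
\[
q_{e,\sigma}=\sum_{b\in\Sigma}\mu_v(b)\sigma_b,
\qquad e=(u,v),\quad\sigma\in\{-1,1\}^\Sigma .
\]
Dirac measures give (i). For (ii), enlarge each $\mu_u$ to a probability measure
and draw the labels independently. The edge $(u,v)$ is satisfied with
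probability at least $\sum_b\mu_v(b)^2$, which is the mean of $q_{e,\sigma}^2$
over $\sigma$. Thus $\|q\|^2\leq\gamma^2m$, and Cauchy-Schwarz applies.
\end{proof}

\section{Known results on splitting methods}
\label{sec:known}

Matrices act blockwise on $X^n$, and $b\otimes x:=(b_1x,\ldots,b_nx)$ for
$b\in\RR^n$. A \emph{splitting scheme} is a pair $(K,W)$ of rational
$n\times n$ matrices, $n\geq2$, such that $K$ is lower triangular with positive
diagonal, and
\begin{equation}
\label{e:scheme}
\text{$W$ and $K+K^\intercal-W$ are symmetric positive semidefinite with kernel $\RR\one$.}
\end{equation}
We equip $\mathbf X:=\{\bv\in X^n\mid\sum_iv_i=0\}$ with the inner product
$\scal{\bv}{\bv'}_*:=\scal{\bv}{W^\dagger\bv'}$. For $\bv\in\mathbf X$, define
the \emph{shadow} $\bx=M\bv$ and the operator $T$ by
\begin{equation}
x_i=P_{C_i}\Big(K_{ii}^{-1}\big(v_i-\textstyle\sum_{j<i}K_{ij}x_j\big)\Big),
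\qquad T\bv:=\bv-W\bx .
\end{equation}
Equivalently, $\bx$ is the unique vector such that
\begin{equation}
\label{e:incl}
\bv=K\bx+\bu\quad\text{with $u_i\in N_{C_i}(x_i)$ for every $i$.}
\end{equation}
Set $a:=K\one$ and $\alpha:=a^\intercal W^\dagger a$. By \eqref{e:scheme},
$K^\intercal\one=-a$ and $a\perp\one$. Since $a_1>0$, we have $\alpha>0$.
Moreover, for all $\bx,\bu\in X^n$,
\begin{equation}
\label{e:sum}
K\bx+\bu\in\mathbf X\quad\Leftrightarrow\quad\textstyle\sum_iu_i=a^\intercal\bx .
\end{equation}
The algorithm generates $\bv^k:=T^k\bv^0$, with associated $\bx^k$ and $\bu^k$.
The point of $X$ that corresponds to $\bv^0$ is
\begin{equation}
\label{e:x0}
x_0:=\alpha^{-1}a^\intercal W^\dagger\bv^0 .
\end{equation}
Conversely, the \emph{standard start} at $x_0\in X$ is $\bv^0=a\otimes x_0$.

\begin{example}
\label{ex:schemes}
In each case below, $K$ has unit diagonal, its unlisted entries vanish, and
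$W=\lambda L$, where $\lambda$ is rational and $L$ is the Laplacian of a tree.
\begin{enumerate}
\item \emph{Douglas-Rachford:} $n=2$, $K_{21}=-2$, and $0<\lambda<2$.
\item \emph{Ryu:} $n=3$, $K_{21}=K_{31}=K_{32}=-1$, the edges are $\{1,3\}$ and
$\{2,3\}$, and $0<\lambda<1$. In the variables $(x,y)$ of \cite{BSW}, we have
$\bv=(x,y,-x-y)$, and \eqref{e:x0} is the initial value of $x$.
\item \emph{Malitsky-Tam:} $n\geq3$, $K_{i+1,i}=K_{n1}=-1$, the edges are
$\{i,i+1\}$, and $0<\lambda<1$. In the variables $z_i$ of \cite{BSW}, we have
$\bv=(z_1,z_2-z_1,\ldots,-z_{n-1})$, and \eqref{e:x0} is the mean of the initial
$z_i$.
\end{enumerate}
The graph splitting methods of \cite{BCN} with rational relaxation are splitting
schemes as well. See \cite{ACGN} for a characterization, in similar terms, of
all averaged frugal methods with minimal lifting.
\end{example}

The next facts are essentially known (compare \cite{ABCL,BCN,BSW}). We include
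the short proof.

\begin{fact}
\label{f:basic}
The operator $T$ is averaged for $\|\cdot\|_*$, the sequence $\bv^k$ converges
to some $\bar\bv\in\Fix T$, and $\bx^k\to M\bar\bv=\one\otimes\bar x$ with
$\bar x\in Z$. Moreover:
\begin{enumerate}
\item If $\bv,\bv'\in\Fix T$ have shadows $\one\otimes x$ and $\one\otimes x'$,
then $\sqrt\alpha\,\|x-x'\|\leq\|\bv-\bv'\|_*$.
\item For the standard start, $\|\bar x-P_Zx_0\|\leq d_Z(x_0)$.
\item If all $C_i$ are cones and $z\in Z$, then
\begin{equation}
\label{e:balance}
\alpha\scal{\bar x-x_0}{z}=\sum_{k\geq0}\sum_{i=1}^n\scal{-u_i^k}{z},
\quad\text{and all terms are nonnegative.}
\end{equation}
\end{enumerate}
\end{fact}
\begin{proof}
By \eqref{e:incl} and monotonicity of the normal cone operators,
\[
\|T\bv-T\bv'\|_*^2\leq\|\bv-\bv'\|_*^2-\scal{\bx-\bx'}{(K+K^\intercal-W)(\bx-\bx')} .
\]
As $K+K^\intercal-W$ dominates a positive multiple of $W$, the operator $T$ is
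averaged. Its fixed points are the vectors $a\otimes x+\bu$ with $x\in Z$,
$u_i\in N_{C_i}(x)$ and $\sum_iu_i=0$. In particular they exist, and convergence
follows. For such a vector and $z\in Z$, the nonpositive numbers
$\scal{u_i}{z-x}$ sum to zero, so each $u_i$ is orthogonal to $Z-Z$.
Pythagoras now gives (i). Item (ii) follows from (i) and Fej\'er monotonicity
with respect to $a\otimes P_Zx_0$. For (iii), \eqref{e:sum} yields
$\scal{\bv^{k+1}-\bv^k}{a\otimes z}_*=-\sum_i\scal{u_i^k}{z}$. Sum over $k$.
\end{proof}

For subspaces the right side of \eqref{e:balance} vanishes, and we recover
\eqref{e:BSW}.

\section{Main results}
\label{sec:main}

\subsection{Convergence to the projection is undecidable}

Here $(K,\lambda L)$ is the Ryu or the Malitsky-Tam scheme, and
\begin{equation}
\rho:=1-\tfrac56\lambda>1-\lambda .
\end{equation}
We first build a clock: an orbit that shrinks at the rate $\rho$ while it visits
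the edges of a cone in cyclic order. We then attach one step of a computation to
each edge. An object is called \emph{algebraic} if it is specified by real
algebraic numbers.

\begin{lemma}
\label{l:clock}
For every large $m$ there are algebraic subspaces $V_2,\ldots,V_n$ of $\RR^6$
and sequences of algebraic vectors $\hat\bv^k,\hat\bx^k,\hat\bu^k\in(\RR^6)^n$
such that $\rho^{-k}(\hat\bv^k,\hat\bx^k,\hat\bu^k)$ has period $m$ and:
\begin{enumerate}
\item $\sum_i\hat v_i^k=0$, $\;\hat\bv^k=K\hat\bx^k+\hat\bu^k$, and
$\hat\bv^{k+1}=\hat\bv^k-W\hat\bx^k$;
\item $\hat x_i^k\in V_i$ and $\hat u_i^k\in V_i^\perp$ for $i\geq2$;
\item the vectors $c_j:=\rho^{-j}\hat x_1^j$ and $c_j^*:=\rho^{-j}\hat u_1^j$,
$0\leq j<m$, satisfy $\scal{c_j}{c_j^*}=0$, and $\scal{c_l}{c_j^*}\leq-3$ for
$l\neq j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a scalar $\zeta\neq1$ and any $\bx$, put $\beta:=\lambda/(1-\zeta)$,
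$\bv:=\beta L\bx$ and $\bu:=\bv-K\bx$. The \emph{mode} $\zeta^k(\bv,\bx,\bu)$
then satisfies (i). We use one mode in each factor of
$\RR^6=\RR^2\times\CC\times\CC$.

In $\RR^2$ take $\zeta=\rho$, so that $\beta=6/5$. For Ryu's scheme let
\[
\bx=\big((5,-11),(30,25),(5,0)\big),\quad\text{which gives}\quad
\bu=\big((-5,-\tfrac{11}5),(5,-6),(0,-\tfrac{14}5)\big).
\]
For the Malitsky-Tam scheme let $x_1=(5,-6)$, $x_2=\cdots=x_{n-1}=(5,0)$ and
$x_n=(5,5)$. This gives $u_1=(-5,-\frac65)$, $u_n=(5,-5)$, and
$u_2,\ldots,u_{n-1}\in\{0\}\times\RR$. In both cases
\begin{equation}
\label{e:realmode}
\scal{x_1}{u_1}<0\quad\text{and}\quad\scal{x_i}{u_i}=0\ \text{ for $i\geq2$.}
\end{equation}
The first factor of $V_i$ is $\RR x_i$.

In $\CC$ take $\zeta=\rho e^{2\pi\ii/m}$ and set $w:=1-1/\beta$. Then $w\to1/6$
as $m\to\infty$. Let $\xi\in\CC$. For Ryu's scheme put
$\bx=(\xi,\xi+1-1/w,\xi+w-1)$ and $\tau:=w$. For the Malitsky-Tam scheme put
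$x_i=\xi+w^{i-1}-1$ and $\tau:=w^{n-1}$. Substituting $\beta=1/(1-w)$, we find
in both cases
\[
x_1=\xi,\qquad x_n=\xi+\tau-1,\qquad\bu=(1-\xi,0,\ldots,0,\xi-\tau).
\]
We use $\xi=\tau$ in the first copy of $\CC$ and $\xi=1-\tau$ in the second.
Then (ii) holds if the last two factors of $V_i$ are $\CC\times\CC$ for $1<i<n$,
and $\CC\times\{0\}$ for $i=n$.

Together, the complex modes contribute
$2(\re\tau-|\tau|^2)\cos(2\pi(l-j)/m)$ to $\scal{c_l}{c_j^*}$, and the
coefficient of the cosine is positive for large $m$. The real mode contributes a
negative constant by \eqref{e:realmode}. After rescaling the modes we thus have
$\scal{c_l}{c_j^*}=R\,(\cos(2\pi(l-j)/m)-1)$, with an integer $R$ as large as we
wish. This gives (iii).
\end{proof}

The computation will be carried out by the positively homogeneous nonexpansive
maps
\begin{equation}
G_D:=\Id-\lambda P_D,\quad\text{where $D\subseteq\RR^5$ is a polyhedral cone.}
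\end{equation}

\begin{lemma}
\label{l:group}
Each of the following maps of $\RR^5$ is a positive multiple of a finite
composition of maps $G_D$ with algebraic $D$:
\begin{enumerate}
\item every rational linear map with positive determinant;
\item every map $y\mapsto y+\scal{f}{y}_+\,c$, where $f\perp c$ are rational vectors.
\end{enumerate}
\end{lemma}
\begin{proof}
Moreau's decomposition gives $G_{D^\ominus}G_D=(1-\lambda)\Id$. Hence the
positive multiples of such compositions form a group.

(i): Fix a coordinate plane. Let $\mathcal S\subseteq\mathrm{SL}_2(\RR)$ be the
group generated by the maps $G_DG_{D'}^{-1}$, where $D,D'$ are arbitrary lines
through $0$ in this plane. It is invariant under conjugation by rotations. Let
$RP$ be the polar decomposition of a generator. Conjugating by a quarter turn
gives $RP^{-1}\in\mathcal S$. Hence $P^{-1}R\in\mathcal S$, and so
$R^2\in\mathcal S$. Now $R$ depends continuously on the angle between $D$ and
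$D'$. It equals $\Id$ at the angle $0$, and it differs from $\pm\Id$ at the
angle $\pi/4$, where the generator is not symmetric. So $\mathcal S$ contains an
arc of rotations, hence all rotations, and hence all the factors $P$. The
largest eigenvalue of $P$ takes every value in $[1,1/(1-\lambda)]$. Taking
conjugates and powers shows that $\mathcal S=\mathrm{SL}_2(\RR)$.

These planar groups generate $\mathrm{SL}_5(\RR)$. Thus the given map is a
positive multiple of a product of maps $G_D$ with real subspaces $D$. This is a
rational system of polynomial equations and inequalities in the multiple and in
the entries of the projectors. By the Tarski-Seidenberg theorem, it has an
algebraic solution.

(ii): Assume $f\neq0$. Conjugating $G_{\RR_+e_1}$ by maps from (i) yields
$S_b\colon y\mapsto y-\lambda\scal{f}{y}_+\,b$ for every rational $b$ with
$\scal fb=1$. The required map is $S_b^{-1}S_{b-c/\lambda}$.
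\end{proof}

Fix the machine of Fact~\ref{f:Minsky}. We say that $y\in\RR^5$ \emph{encodes}
the configuration $(q,\nu_1,\nu_2)$ if it is a positive multiple of
\begin{equation}
(1,h,g,\nu_1,\nu_2),\quad\text{where $|h-q|\leq\tfrac14$ and $|g|\leq r+1$.}
\end{equation}
The linear form $\ell(y):=y_2-(r-\frac12)y_1$ is then positive exactly when
$q=r$. The slack in $h$ and $g$ stores the history of the computation. As in
\cite{Bennett}, this is what allows invertible maps to perform it.

\begin{lemma}
\label{l:machine}
There are algebraic polyhedral cones $D_0,\ldots,D_{m_0-1}$ in $\RR^5$ such that
$G_{D_{m_0-1}}\cdots G_{D_0}$ maps each encoding of a nonhalting configuration
to an encoding of the next configuration.
\end{lemma}
\begin{proof}
If $\nu_i=0$, then $h+r\nu_i=h\leq r+\frac14$. Otherwise
$h+r\nu_i\geq r+\frac34$. The next state can therefore be written as
\[
\psi(h,\nu_1,\nu_2)=\psi_0(h)+\psi_1(h+r\nu_1)+\psi_2(h+r\nu_2).
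\]
Here the $\psi_i$ are rational continuous piecewise affine functions, constant
on each interval $[q-\frac14,q+\frac14]$, and $\psi_1,\psi_2$ vanish on
$[r+\frac34,\infty)$. Extend $\delta_1,\delta_2$ to piecewise affine functions
that are constant on the same intervals. Now perform in order
\[
(h,g)\leftarrow\Big(\frac{-g}{4r+4},\,h\Big),\qquad
h\leftarrow h+\psi(g,\nu_1,\nu_2),\qquad
\nu_i\leftarrow\nu_i+\delta_i(g).
\]
The result encodes the next configuration. A continuous piecewise affine
function of $t\in\RR$ is an affine function plus a combination of terms
$(t-t_j)_+$. After the constants are homogenized with the first coordinate, the
three updates are thus compositions of maps from Lemma~\ref{l:group}.
\end{proof}

We can now assemble the first main result.

\begin{theorem}[\bf main result on the exact limit]
\label{t:undec}
Consider Ryu splitting, or Malitsky-Tam splitting with any $n\geq3$, with a
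rational $0<\lambda<1$. There are an algebraic polyhedral cone $C_1$ and
algebraic linear subspaces $C_2,\ldots,C_n$ in $\RR^{12}$ for which the
following problem is undecidable: given an algebraic $\bv^0\in\mathbf X$, with
$x_0$ as in \eqref{e:x0}, determine whether $\bar x=P_Zx_0$.
\end{theorem}
\begin{proof}
Since $\rho>1-\lambda$, we may take $m>m_0$ so large that Lemma~\ref{l:clock}
applies and
\begin{equation}
\label{e:pad}
(1-\lambda)^{m-m_0}\leq\rho^m .
\end{equation}
In $\RR^5\times\RR$, set $E_j:=D_j\times\RR$ for $j<m_0$, and
$E_j:=\{(y,s)\mid s\geq\ell(y)\}$ for $m_0\leq j<m$. In
$X:=\RR^6\times\RR^5\times\RR$, let $e:=(0,0,1)$, and let $C_1$ be the convex
cone generated by $e$ and the polytopes
\[
\{c_j\}\times\big(E_j\cap[-1,1]^6\big),\qquad0\leq j<m .
\]
Put $C_i:=V_i\times\{0\}\times\RR$ for $i\geq2$. Note that $e\in Z$. We claim that
\begin{equation}
\label{e:switch}
P_{C_1}(c_j+c_j^*,z)=(c_j,P_{E_j}z)
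\quad\text{whenever $z\in\RR^5\times\RR$ and $\|z\|\leq1$.}
\end{equation}
Indeed, the right side lies in $C_1$ and is orthogonal to the difference
$u:=(c_j^*,P_{E_j^\ominus}z)$. The vector $u$ has nonpositive inner product with
$e$, since $(0,1)\in E_j$, and with the $j$th polytope. Its inner product with a
point of any other polytope is at most $-3+\sqrt6<0$. So $u\in C_1^\ominus$, and
\eqref{e:switch} holds.

Given $\nu\in\NN$, choose a rational $y^0$ that encodes $(1,\nu,0)$ and has
$\|y^0\|\leq\rho^m$. With $j:=k\bmod m$, define $y^{k+1}:=G_{D_j}y^k$ if
$j<m_0$, and $y^{k+1}:=(1-\lambda)y^k$ otherwise. By \eqref{e:pad},
$\|y^k\|\leq\rho^{m+m\lfloor k/m\rfloor}\leq\rho^k$. Call $k$ a \emph{stopping
index} if $j\geq m_0$ and $\ell(y^k)>0$. By Lemma~\ref{l:machine}, a stopping
index exists if and only if the machine halts. Start the algorithm at the vector
$\bv^0$ given by the case $k=0$ of
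\begin{equation}
\label{e:orbit}
v_i^k=(\hat v_i^k,\,L_{i1}y^k,\,0),\qquad i=1,\ldots,n .
\end{equation}

Suppose that \eqref{e:orbit} holds for some $k$ that is not a stopping index.
Since $K_{11}=L_{11}=1$, \eqref{e:switch} and homogeneity give
$x_1^k=(\hat x_1^k,(y^k-y^{k+1})/\lambda,0)$. By Lemma~\ref{l:clock}, the
vectors $x_i^k=(\hat x_i^k,0,0)$, $i\geq2$, then satisfy \eqref{e:incl}. Hence
\eqref{e:orbit} holds for $k+1$.

If the machine does not halt, then $\bv^k\to0$ and so $\bar x=0$. Now
\eqref{e:balance} gives $x_0\in Z^\ominus$, whence $P_Zx_0=0=\bar x$. Such an
input $\nu$ exists. Only the $\RR^5$-component of $x_0$ depends on $\nu$, and
this component vanishes on $Z$. Therefore $P_Zx_0=0$ for \emph{every} $\nu$.

If the machine halts, let $k$ be the first stopping index. Then
$(y^k,0)\notin E_j$, so \eqref{e:switch} gives $\scal{u_1^k}{e}<0$. By
\eqref{e:balance}, $\scal{\bar x}{e}>\scal{x_0}{e}=0$, and thus
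$\bar x\neq P_Zx_0$. The conclusion follows from Fact~\ref{f:Minsky}.
\end{proof}

\begin{remark}
\label{r:DR}
This construction does not apply to Douglas-Rachford splitting. There a real
mode satisfies $\sum_i\scal{x_i}{u_i}=(\beta-1)\|x_1-x_2\|^2$, which rules out
\eqref{e:realmode} for $\beta>1$.
\end{remark}

\subsection{Splitting schemes follow a primal-dual flow}

For the rest of this section, $(K,W)$ is an arbitrary fixed splitting scheme.
Let $A$ be a rational $d_2\times d_1$ matrix, let $Y$ be a rational subspace of
$\RR^{d_1}\times\RR^{d_3}$, and set
\begin{equation}
\label{e:C}
C:=\{x\mid(\exists\,w\geq0)\ (x,w)\in Y\},\qquad
\cA(x,y):=\big(A^\intercal y+N_C(x)\big)\times\{-Ax\} .
\end{equation}
The operator $\cA$ is maximally monotone. Let $\xi\in C$ be rational, and let
$\zeta=(x,y)$ be the flow of $\cA$ with $\zeta(0)=(\xi,0)$. Since $C$ is a cone,
$\scal{\zeta'}{\zeta}=0$. Together with Fact~\ref{f:flow}, this gives
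\begin{equation}
\label{e:energy}
\|\zeta(t)\|=\|\xi\|\quad\text{and}\quad\|\zeta'(t)\|\leq\|A\xi\| .
\end{equation}
For $0<\kappa\leq1$, consider in $X=\RR^{d_1}\times\RR^{d_2}\times\RR^{d_3}$ the sets
\begin{equation}
\label{e:sets}
C_1:=\RR^{d_1}\times\{0\}\times\RR^{d_3}_+,\quad
C_2:=\{(x,\kappa^2Ax,\kappa w)\mid(x,w)\in Y\},\quad
C_i:=X\ \ (i\geq3),
\end{equation}
with the standard start at $x_0:=(\xi,0,0)$. Below, $\Lambda$ refers to the size
of $(A,Y,\xi)$ and does not depend on $\kappa$. The next result is a
quantitative product formula of the kind studied by Br\'ezis and Pazy \cite{BP}.

\begin{lemma}
\label{l:transfer}
If $\|\zeta(t)-\zeta_\infty\|\leq\delta\leq1$ for some $t\geq0$ and some zero
$\zeta_\infty=(x_\infty,y_\infty)$ of $\cA$, then
\begin{equation}
\|\bar x-(x_\infty,0,0)\|\leq\delta+\Lambda\sqrt{\kappa(1+t)} .
\end{equation}
\end{lemma}
\begin{proof}
Put $b:=e_1-e_2\in\RR^n$, $\beta:=b^\intercal W^\dagger b$,
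$\theta:=a^\intercal W^\dagger b$, $\nu:=\sqrt{\alpha/\beta}$ and
$h:=\kappa^2/\sqrt{\alpha\beta}$. Let $F:=\Id-T$, which is monotone on
$\mathbf X$. The linear map
\[
J(x,y):=a\otimes(x,0,0)+\nu\,b\otimes(0,y,0)
\]
satisfies $\|Jz\|_*=\sqrt\alpha\,\|z\|$, and $\bv^0=J\zeta(0)$.

\emph{Step 1: each pair $(z,z^*)$ in the graph of $\cA$ has a lift
$\tilde\bv\in\mathbf X$ with}
\begin{equation}
\label{e:lift}
F\tilde\bv=hJz^*\quad\text{and}\quad
\|\tilde\bv-Jz\|_*\leq\Lambda\kappa(\|z\|+\|z^*\|).
\end{equation}
Write $z=(x,y)$ and $z^*=(x^*,y^*)=(A^\intercal y+p,-Ax)$ with $p\in N_C(x)$.
There is $w\geq0$ with $(x,w)\in Y$. As $p\in C^\ominus$, Farkas' lemma gives
$\mu\geq0$ with $(p,\mu)\in Y^\perp$. By Fact~\ref{f:poly}(i) we may assume
$\|w\|\leq\Lambda\|x\|$ and $\|\mu\|\leq\Lambda\|p\|$. Note that
$\scal\mu w=-\scal px=0$.

Let $\bx$ be $hW^\dagger Jz^*$ plus the diagonal vector that makes
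$x_2=(x,\kappa^2Ax,\kappa w)\in C_2$. Then $W\bx=hJz^*$ and
\[
x_1=x_2+b^\intercal\bx=(x+h\theta x^*,0,\kappa w)\in C_1,\qquad
a^\intercal\bx=\nu(\kappa^2x^*,h\theta y^*,0).
\]
Set
\[
u_1:=\nu(0,y+h\theta y^*,-\kappa\mu),\qquad
u_2:=\nu(\kappa^2x^*,-y,\kappa\mu),\qquad u_i:=0\ \ (i\geq3).
\]
We have $u_1\in N_{C_1}(x_1)$ because $\mu\geq0$ and $\mu\perp w$, and
$u_2\in C_2^\perp$ because $(p,\mu)\in Y^\perp$. Also $u_1+u_2=a^\intercal\bx$.
By \eqref{e:incl} and \eqref{e:sum}, the vector $\tilde\bv:=K\bx+\bu$ lies in
$\mathbf X$ and has shadow $\bx$. Thus $F\tilde\bv=hJz^*$. The estimate in
\eqref{e:lift} follows from
\[
\tilde\bv-Jz=K\big(\bx-\one\otimes(x,0,0)\big)+\big(\bu-\nu\,b\otimes(0,y,0)\big).
\]

\emph{Step 2: comparison with the flow.} Let $\hat\bv^0$ be a lift of
$(\zeta(0),(0,-A\xi))$, and let $\hat\bv^k:=T^k\hat\bv^0$. By nonexpansiveness,
$\|\hat\bv^k-\bv^k\|_*\leq\Lambda\kappa$ and $\|F\hat\bv^k\|_*\leq\Lambda h$.
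Interpolate linearly, so that $\hat\bv(kh)=\hat\bv^k$. For almost every
$s\in[kh,(k+1)h]$, take a lift $\tilde\bv$ of $(\zeta(s),-\zeta'(s))$.
Monotonicity of $F$, \eqref{e:energy} and \eqref{e:lift} yield
\begin{align*}
\frac12\frac{d}{ds}\|\hat\bv(s)-J\zeta(s)\|_*^2
&=-h^{-1}\scal{F\hat\bv^k-F\tilde\bv}{\hat\bv(s)-J\zeta(s)}_*\\
&\leq h^{-1}\|F\hat\bv^k-F\tilde\bv\|_*
\big(\|\hat\bv(s)-\hat\bv^k\|_*+\|\tilde\bv-J\zeta(s)\|_*\big)\leq\Lambda\kappa .
\end{align*}
Hence $\|\bv^k-J\zeta(t)\|_*\leq\Lambda\sqrt{\kappa(1+t)}$ for
$k=\lfloor t/h\rfloor$.

\emph{Step 3: the limit.} A lift $\bv_\infty$ of $(\zeta_\infty,0)$ is a fixed
point with shadow $\one\otimes(x_\infty,0,\kappa w)$, where $\|w\|\leq\Lambda$. So
\[
\|\bar\bv-\bv_\infty\|_*\leq\|\bv^k-\bv_\infty\|_*
\leq\sqrt\alpha\,\delta+\Lambda\sqrt{\kappa(1+t)} ,
\]
and Fact~\ref{f:basic}(i) finishes the proof.
\end{proof}

\subsection{The projection is the best efficient prediction}

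A \emph{box instance} consists of a cone
$C_1=\RR^{d_1}\times\{0\}^{d_2}\times\RR_+^{d_3}$, a rational linear subspace
$C_2$, the sets $C_i=X$ for $i\geq3$, and the standard start at a rational point
$x_0\notin Z$. If $d_3=0$, then \eqref{e:BSW} holds.

The idea of the reduction is as follows. All the energy starts in oscillators
whose phases run through every sign pattern. (Oscillations are used to search
through assignments in \cite{BlP} as well.) Each formula has a coordinate $s_j$
that can only increase, and the oscillators push it appreciably only if the
formula is satisfiable. We use the oscillators in slowly beating pairs. The push
is then gentle, and almost all of the energy is transferred. If no formula is
satisfiable, the energy drains into a dual variable, which the shadow does not see.

\begin{proposition}
\label{p:reduction}
Fix $N\geq1$ and a rational $0<\eta\leq1/5$. From formulas
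$\varphi_1,\ldots,\varphi_N$ one can construct in polynomial time a box instance
and distinct coordinate unit vectors $f_1,\ldots,f_N$ such that
\begin{equation}
P_Zx_0=0,\qquad1\leq d_Z(x_0)\leq1+\eta,\qquad\|\bar x-f_S\|\leq5\eta .
\end{equation}
Here $S:=\{j\mid\varphi_j\text{ is satisfiable}\}$,
$f_S:=|S|^{-1/2}\sum_{j\in S}f_j$, and $f_\varnothing:=0$.
\end{proposition}
\begin{proof}
\emph{Step 1: the flow.} Apply Corollary~\ref{c:Q} with $\gamma:=\eta^3/(2N)$ to
obtain $Q_1,\ldots,Q_N$. By repeating coordinates, we may assume that they lie
in the same space $\RR^m$ and that $R:=\sqrt{2m}$ is an integer. For
$x=(x^+,x^-,\tau,s)\in\RR^m\times\RR^m\times\RR\times\RR^N$, put
\[
g_j(x):=R^{-1}\max_{q\in Q_j}\scal{q}{x^+-x^-}\in\big[0,\|(x^+,x^-)\|\big]
\]
and
\begin{equation}
C:=\big\{x\ \big|\ \tau\geq\eta R\|(x^+,x^-)\|_\infty
\ \text{ and }\ \eta s_j\geq g_j(x)\text{ for all $j$}\big\}.
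\end{equation}
Linear programming duality and slack variables bring $C$ into the form
\eqref{e:C} in polynomial time. For an integer $H\geq8$ to be chosen, let
$\Omega:=\operatorname{diag}(H,H^2,\ldots,H^m)$ and
\[
Ax:=\big((\Omega+\Id)x^+,(\Omega-\Id)x^-,\tau/H\big),\qquad
\xi:=(\one/R,\one/R,\eta,0)\in C .
\]
Let $\zeta=(x,y)$ be the flow, with $y=(y^+,y^-,y_0)$. By \eqref{e:energy},
$\|\zeta\|\leq2$. The constants in $O(\cdot)$ below may depend on $\eta$ and $N$,
and polynomially on $m$, but not on $H$ or on time.

Let $p=(p^+,p^-,p_\tau,p_s):=-x'-A^\intercal y\in N_C(x)$. We pass to the
rotating frame $w^\pm:=e^{-\ii\Omega t}(x^\pm+\ii y^\pm)$ and write
$w=(w^+,w^-)$. The flow becomes
\begin{equation}
\label{e:rot}
(w^\pm)'=\pm\ii w^\pm-e^{-\ii\Omega t}p^\pm,\qquad
s'=-p_s,\qquad\tau'=-\frac{y_0}H-p_\tau,\qquad y_0'=\frac\tau H .
\end{equation}
Since $p\in C^\ominus$, we have $p_\tau\leq0$ and $p_s\leq0$. Testing $p$
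against $(v,\eta R,\one/\eta)\in C$ for unit vectors $v\in\RR^{2m}$ gives
\[
\|(p^+,p^-)\|\leq\eta R\,(\tau'+y_0/H)+\eta^{-1}\textstyle\sum_js_j' .
\]
We integrate and use $\|\zeta\|\leq2$ to conclude that
\begin{equation}
\label{e:TV}
\text{$(w,s)$ has total variation $O(1)$ on every time interval of length $O(1)$.}
\end{equation}
A time interval of length $8/H$ will be called a \emph{window}.

\emph{Step 2: the case $S\neq\varnothing$.} Put
$\vartheta:=\eta/\sqrt{\eta^2+|S|}\leq\eta$ and $t_1:=\pi/(2\vartheta)=O(1)$. On
$[0,t_1]$, define a comparison curve by $\hat\tau:=\eta$, $\hat y_0:=0$, and
\[
\hat w^\pm:=\frac{\cos\vartheta t\pm\ii\vartheta\sin\vartheta t}{R}\,\one,\qquad
\hat s_j:=\begin{cases}(\vartheta/\eta)\sin\vartheta t,&j\in S;\\
\gamma,&j\notin S.\end{cases}
\]
Let $\hat x^\pm:=\re(e^{\ii\Omega t}\hat w^\pm)$ and
$\hat x:=(\hat x^+,\hat x^-,\eta,\hat s)$. We have
$\|\hat x^\pm\|_\infty\leq1/R$ and
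$\|\hat x^+-\hat x^-\|_\infty\leq(2\vartheta/R)\sin\vartheta t$. Thus
$g_j(\hat x)\leq\vartheta\sin\vartheta t$ for all $j$, and
$g_j(\hat x)\leq\gamma\eta$ for $j\notin S$. Hence $\hat x\in C$.

Consider the real linear forms
\[
\Phi(w):=R^{-1}\sum_{l=1}^m\im(w_l^+-w_l^-),\qquad
\Psi(w,s):=\sum_{j\in S}\big(\Phi(w)-\eta s_j\big),
\]
and let $\chi:=(\cos\vartheta t)/(\eta^2+|S|)\in[0,1]$. Direct calculation gives
\[
\Psi(\hat w,\hat s)=0,\qquad
(\hat w^\pm)'=\pm\ii\hat w^\pm-\chi\nabla_{w^\pm}\Psi,\qquad
\hat s'=-\chi\nabla_s\Psi .
\]
Set $E:=\frac12(\|w-\hat w\|^2+\|s-\hat s\|^2+(\tau-\eta)^2+y_0^2)$. From
\eqref{e:rot}, $p\in N_C(x)$ and $\hat x\in C$, we obtain
\begin{equation}
\label{e:E}
E'=\scal{p}{\hat x-x}+\chi\Psi(w,s)+\eta y_0/H\leq\Psi(w,s)_++O(1/H).
\end{equation}

Let $j\in S$ and $\sigma\in Q_j\cap\{-1,1\}^m$. By Lemma~\ref{l:phase}, every
window contains a time $t$ at which $|e^{\ii H^lt}+\ii\sigma_l|\leq4/H$ for all
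$l$. At this time,
\[
\eta s_j\geq R^{-1}\scal{\sigma}{\re(e^{\ii\Omega t}(w^+-w^-))}\geq\Phi(w)-8/H .
\]
On the whole window, $\Phi(w)-\eta s_j$ is therefore at most $8/H$ plus its
variation over that window. Cover $[0,t_1]$ by consecutive windows and use
\eqref{e:TV}. This yields $\int_0^{t_1}\Psi(w,s)_+\,dt=O(1/H)$. Since
$E(0)\leq N\gamma^2/2\leq\eta^2/2$, it follows from \eqref{e:E} that
$\sqrt{2E(t_1)}\leq2\eta$ once $H$ is large.

Let $x_\infty$ have $s_j=|S|^{-1/2}$ for $j\in S$, and all other coordinates
zero. Then $(x_\infty,0)$ is a zero of $\cA$. At time $t_1$, the comparison
curve differs from it by at most $\eta$ in each of the four blocks $w$, $\tau$,
$(s_j)_{j\in S}$ and $(s_j)_{j\notin S}$. Hence
$\|\zeta(t_1)-(x_\infty,0)\|\leq4\eta$.

\emph{Step 3: the case $S=\varnothing$.} From $\tau\leq2$ we get
$\|(x^+,x^-)\|_\infty\leq2/(\eta R)$, and so $g_j(x)\leq2\gamma/\eta$. Whenever
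$\eta s_j>g_j(x)$, the $s_j$-component of $p$ vanishes. Consequently
$s_j\leq2\gamma/\eta^2$ and $\|s\|\leq\eta$ at all times.

By \eqref{e:rot}, $y_0\geq0$ and $\int_0^\infty\tau\,dt\leq2H$. Hence some unit
interval $I\subseteq[0,H^{m+3}]$ has $\int_I\tau\,dt\leq2H^{-m-2}$. By
\eqref{e:energy}, the nonnegative function $\tau$ is $2H^m$-Lipschitz, so
$\int_I\tau\,dt\geq(\max_I\tau)^2/(8H^m)$. Thus $\tau\leq4/H$ and
$x^\pm=O(1/H)$ on $I$.

By \eqref{e:TV}, $I$ contains a window on which $w$ varies by $O(1/H)$. By
Lemma~\ref{l:phase}, this window contains a time when $e^{\ii\Omega t}$ is within
$4/H$ of $\Id$, and another when it is within $4/H$ of $-\ii\Id$. At these
times, $x^\pm$ equals $\re w^\pm$ and $\im w^\pm$, respectively, up to $O(1/H)$.
So $w=O(1/H)$ on the window. For $t$ in this window and $H$ large, $\zeta(t)$ is
thus within $2\eta$ of the point with $x_\infty=0$ and
$y_\infty=(0,0,y_0(t))$. This point is a zero of $\cA$, because $y_0(t)\geq0$
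and $\tau\geq0$ on $C$.

\emph{Step 4: the instance.} A value of $H$ that is polynomial in $m$ and
independent of $S$ suffices for Steps~2 and~3, and ensures $t_1\leq H^{m+3}$.
Choose a rational $\kappa$ of polynomial size with
$\Lambda\sqrt{\kappa(1+H^{m+3})}\leq\eta$, and form the box instance
\eqref{e:sets}. Let $f_j$ be the unit vector of the coordinate $s_j$.
Lemma~\ref{l:transfer} gives $\|\bar x-f_S\|\leq5\eta$. On $Z$ we have $Ax=0$,
so $x^\pm=0$ and $\tau=0$. Hence $x_0\perp Z$, which gives $P_Zx_0=0$ and
$d_Z(x_0)=\sqrt{1+\eta^2}$.
\end{proof}

This leads to the second main result.

\begin{theorem}[\bf main result on predicting the limit]
\label{t:hard}
Fix a splitting scheme, for instance Douglas-Rachford, Ryu or Malitsky-Tam
splitting, and a rational $0<\varepsilon<1/2$. For box instances the following hold.
\begin{enumerate}
\item The point $P_Zx_0$ is computable in polynomial time, and
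$\|P_Zx_0-\bar x\|\leq d_Z(x_0)$.
\item It is NP-hard to distinguish between
\[
\|P_Zx_0-\bar x\|\leq\varepsilon\,d_Z(x_0)\quad\text{and}\quad
\|P_Zx_0-\bar x\|\geq(1-\varepsilon)\,d_Z(x_0).
\]
\item If some polynomial-time algorithm always returns a point $z$ with
\[
\|z-\bar x\|\leq(1-\varepsilon)\,d_Z(x_0),
\]
then $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Combine Fact~\ref{f:poly}(iii) with Fact~\ref{f:basic}(ii).

(ii): Apply Proposition~\ref{p:reduction} with $N=1$ and $\eta=\varepsilon/12$.

(iii): Fix $N>16/\varepsilon^2$ and $\eta=\varepsilon/12$. Given $N$ formulas,
run the algorithm on the instance from Proposition~\ref{p:reduction}. Its output
satisfies
\[
\|z-f_S\|\leq(1-\varepsilon)(1+\eta)+5\eta\leq1-\varepsilon/2 .
\]
In particular $\|z\|\leq2$, so we can find an index $j$ with
$|\scal{z}{f_j}|\leq2/\sqrt N<\varepsilon/2$. Then $\|z-f_j\|>1-\varepsilon/2$,
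and therefore $S\neq\{j\}$. Deleting $\varphi_j$ thus does not change whether
the list contains a satisfiable formula.

We conclude with the usual pruning argument (compare \cite{Ogihara}). Start with
the list $(\varphi)$. For each variable in turn, replace every formula on the
list by its two restrictions. Then apply the deletion step to $N$ members at a
time, until fewer than $N$ remain. The list never has more than $2N$ members,
and at the end they are constants. This decides the satisfiability of $\varphi$
in polynomial time.
\end{proof}

\begin{remark}
Theorem~\ref{t:hard}(iii) excludes, unless $\mathrm P=\mathrm{NP}$, every
description of $\bar x$ as the solution of a problem that can be set up and
solved in polynomial time. This includes projections in efficiently computable
metrics that depend on the data, and descriptions that are only approximate. The
hard instances involve exponentially small angles. Some ill-conditioning is
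necessary, since otherwise one could find $\bar x$ by running the method.
\end{remark}

\section{Comparison with alternating projections}
\label{sec:AP}

Alternating projections also satisfy \eqref{e:BSW} for subspaces, and they also
suffer from small angles. Their limit is nevertheless easy to approximate,
because they follow a gradient flow. The error estimate used below is of the
type introduced in \cite{NSV}.

\begin{proposition}
\label{p:AP}
Let $A,B$ be rational polyhedra with $Z=A\cap B\neq\varnothing$, let $x_0$ be
rational, and let $\bar x:=\lim_k(P_AP_B)^kx_0$. For $0<\varepsilon<1$, a point
within $\varepsilon\,d_Z(x_0)$ of $\bar x$ can be computed in time polynomial in
the size of the data and in $1/\varepsilon$.
\end{proposition}
\begin{proof}
We may assume $d:=d_Z(x_0)>0$. Then $d\geq1/\Lambda$ by Fact~\ref{f:poly}(iii).
Let $f:=\frac12d_B^2+\iota_A$. The inequality
\begin{equation}
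\label{e:EVI}
(\forall z\in X)\quad\|y^+-z\|^2-\|y-z\|^2\leq2h\big(f(z)-f(y^+)\big)
\end{equation}
holds for $y^+=\operatorname{prox}_{hf}y$. With $h=1$, it also holds for the
projected gradient step $y^+=P_AP_By$; see \cite[Lemma~2.3]{BT}. Let
$k_0:=\lceil36/\varepsilon^2\rceil$, $\delta:=1/k_0$ and
$y_0:=(P_AP_B)^{k_0}x_0$. The choices $z=y$ and $z=P_Zx_0$ in \eqref{e:EVI} give
$f(y_0)\leq\delta d^2/2$ and $d_Z(y_0)\leq d$.

Let $(y_k)$ be any sequence that starts at $y_0$ and obeys \eqref{e:EVI} with
steps $h_k\geq1$. Then $\sum_kh_kf(y_{k+1})\leq d^2/2$. Let $u$ be the flow of
$\partial f$ from $y_0$, so that $\frac{d}{dt}\|u-z\|^2\leq2(f(z)-f(u))$. Both
$(y_k)$ and $u$ are Fej\'er monotone with respect to $Z$ and have a cluster
point in $Z$, so they converge. For $t=\sum_{j<k}h_j+\theta h_k$ with
$0\leq\theta\leq1$, set
\[
D(t):=(1-\theta)\|y_k-u(t)\|^2+\theta\|y_{k+1}-u(t)\|^2 .
\]
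The two inequalities give $D'\leq2(1-\theta)(f(y_k)-f(y_{k+1}))$. Hence
\[
\|y_\infty-u(\infty)\|^2\leq\sum_kh_k\big(f(y_k)-f(y_{k+1})\big).
\]
For alternating projections, the right side is at most $f(y_0)$. For proximal
steps with $h_k=(1+\delta)^k$, summation by parts bounds it by
$f(y_0)+\delta\sum_kh_kf(y_{k+1})\leq\delta d^2$. The limit $y_\infty$ of this
proximal sequence is thus within $2\sqrt\delta\,d\leq\varepsilon d/3$ of $\bar x$.

By Fej\'er monotonicity and Fact~\ref{f:poly}(ii),
$\|y_{k+1}-y_\infty\|\leq2d_Z(y_{k+1})\leq\Lambda d/\sqrt{h_k}$. This is at most
$\varepsilon d/3$ after $O(\delta^{-1}\log(\Lambda/\varepsilon))$ steps. Each
step of the whole procedure is a nonexpansive map that is evaluated by convex
quadratic programming. Rounding every iterate to polynomially many bits
therefore keeps the total rounding error below $\varepsilon d/3$.
\end{proof}

\section{Conclusion}
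\label{sec:end}

We have examined the identity $\bar x=P_Zx_0$ when one set is a polyhedral cone
and the others are subspaces. For the algorithms of Ryu and of Malitsky and Tam,
its validity is undecidable in $\RR^{12}$. For every splitting scheme it can be
wrong by almost $d_Z(x_0)$, and still no polynomial-time prediction has a smaller
worst-case error unless $\mathrm P=\mathrm{NP}$.

Two questions seem worth pursuing. The first is the least dimension in which
Theorem~\ref{t:undec} holds, and whether its algebraic data can be made
rational. The second concerns cyclic projections onto three or more polyhedra:
does their limit behave as in Proposition~\ref{p:AP}, or as in
Theorem~\ref{t:hard}?

\end{document}
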